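# How Many Followers Does a Bilevel Reformulation Need? Sharpness, Generation, and a Topological Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

A min-max learning problem can be replaced by a bilevel problem in which a tractable follower plays the adversary. We ask how much of the original problem the best possible lower level retains. The answer is governed by the number of followers, whatever their computing power. With one follower, every Moreau envelope reformulation of Sharpness-Aware Minimization (SAM) has the value of ordinary training. For a smooth game, the best value attainable with $k$ followers is the payoff of a first-order equilibrium with at most $k$ atoms. With $n$ leader variables, $n+1$ followers recover the min-max value, and $n$ may not. For sharpness we obtain exact laws. On quadratic losses, $k$ followers can guarantee precisely the $(k-1)$-st smallest Hessian eigenvalue. In matrix sensing, their small-radius value is that of a semidefinite program restricted to rank $k-1$. For least squares with $N$ samples, $N+1$ explicit followers select the flattest interpolants, while wide networks can hide arbitrarily large curvature from any $N$ followers.

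## 1 Introduction

In adversarial learning, a learner minimizes a loss that an opponent maximizes. The inner maximization is usually nonconcave, so a surrogate takes its place. Liu et al. [10] turn this substitution into a general framework. One chooses a tractable lower-level objective and expresses its optimality through the Moreau envelope. The choice of that objective is left to the user.

**Sharpness-Aware Minimization.** For SAM [6] with training loss $\mathcal L$, the choice in [10] is $-\delta^\top\nabla\mathcal L(\omega)$ on the unit ball. At a minimizer of $\mathcal L$ this objective vanishes, so $\delta=0$ is a legitimate response. Hence every minimizer, however sharp, solves the bilevel problem.

**Difficulties in Choosing the Lower Level.** This looks like an artifact of linearization. One might hope to remove it with more ascent steps, the Hessian, or a learned attack. Examining these designs one at a time cannot settle whether any design works. We therefore ask:

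*If the lower level may be chosen freely, how much of the min-max problem can a bilevel reformulation retain?*

We let the lower level return $k$ attacks, called followers, and charge the learner for the worst one. We write $V_k$ for the supremum of the bilevel value over all such lower levels.

**Contributions.**

*Formulation-wise.* The values $V_k$ increase to the min-max value in at most $n+1$ steps, and this bound is tight. In a smooth game, each $V_k$ is an equilibrium payoff (Theorem 4.1).

*Sharpness-wise.* One follower never detects sharpness (Proposition 3.1). We compute every $V_k$ for quadratics (Theorem 4.2) and its small-radius limit for every matrix sensing problem. For wide networks, the threshold is the sample size plus one (Theorem 4.3).

## 2 Related work

**Surrogates for the Inner Maximization.** The closest result is due to Wen, Ma and Li [17]. They prove that the worst-direction loss favors a small top Hessian eigenvalue, whereas the ascent-direction loss, with critical points deleted, favors a small least nonzero eigenvalue. Park et al. [13] show that, on nonconvex losses and at suitable radii, the normalized gradient can send a noncritical point exactly to a minimizer. Tramèr et al. [15] describe degenerate minima of single-step adversarial training. Each of these results concerns a particular attack. Our upper bounds hold for all continuous designs at once.

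**Bilevel Optimization.** Bilevel adversarial training appears in [18], and the Moreau reformulation comes from [7]. Stationarity-based reformulations can select lower-level saddles [19]. Hamm and Noh [8] track several candidate maximizers. Fiez et al. [4] minimize against the best of $k$ smooth attack algorithms and find stationary points of that surrogate. We determine how large $k$ must be for the deterministic surrogate to represent the original game.

**Topological Methods.** For payoffs convex in the leader's variable, $n+1$ fixed attacks suffice [2]. Theorem 4.1(c) is a direct extension of Ky Fan's minimax theory for continuous decision rules (see [1]). Counting continuous branches of an algorithm goes back to Smale [14], and a related obstruction for canonicalization appears in [3].

Our proofs borrow the covering idea of Ostrand [11] and a Borsuk–Ulam argument of the kind used for center transversals [20]. Theorem 4.1(b) follows the deformation principle of critical point theory [12], as do minimax selectors in symplectic topology [16]. Its deformation is an opponent look-ahead step in the spirit of [5].

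## 3 The Multi-Follower Perspective

### 3.1 Preliminaries: The Moreau Reformulation

Let $W\subseteq\mathbb R^n$, let $\mathcal C\subset\mathbb R^m$ be compact and convex, and let $L:W\times\mathcal C\to\mathbb R$ be continuous. Set

$$L_{\max}(\omega)=\max_{\delta\in\mathcal C}L(\omega,\delta),\qquad V=\inf_{\omega\in W}L_{\max}(\omega).$$

Fix $\gamma>0$. Call a continuous lower-level objective $L_\ell$ *admissible* if $L_\ell(\omega,\cdot)+\|\cdot\|^2/(2\gamma)$ is strongly convex for every $\omega$. Its Moreau envelope

$$v_\gamma(\omega,\delta)=\min_{\theta\in\mathcal C}\Big\{L_\ell(\omega,\theta)+\frac1{2\gamma}\|\theta-\delta\|^2\Big\}$$

has a unique minimizer $\theta^*_\gamma(\omega,\delta)$, which is continuous by compactness of $\mathcal C$. The problem treated in [10] is

$$\min_{\omega\in W,\ \delta\in\mathcal C}L(\omega,\delta)\quad\text{subject to}\quad L_\ell(\omega,\delta)-v_\gamma(\omega,\delta)\le0. \tag{1}$$

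Its penalized version minimizes $F_\mu=L+\mu(L_\ell-v_\gamma)$. The gap $L_\ell-v_\gamma$ is nonnegative, and it vanishes exactly when $\theta^*_\gamma(\omega,\delta)=\delta$. For convex $L_\ell(\omega,\cdot)$, this is lower-level optimality [7].

### 3.2 SAM: An Example with One Follower

For SAM, $\mathcal C$ is the unit ball and $L(\omega,\delta)=\mathcal L(\omega+r\delta)$ with $r>0$.

**Proposition 3.1.** *Let $W=\mathbb R^n$ and suppose $\mathcal L$ attains its minimum. For every admissible $L_\ell$ and every $\mu>0$, both (1) and its penalized version have value $\min\mathcal L$. The points $\omega+r\delta$ obtained from their solutions are exactly the minimizers of $\mathcal L$.*

*Proof.* Given $u\in\mathbb R^n$, Brouwer's theorem gives a fixed point of $\delta\mapsto\theta^*_\gamma(u-r\delta,\delta)$. The pair $(u-r\delta,\delta)$ has zero penalty and objective $\mathcal L(u)$. Conversely, both objectives are at least $\mathcal L(\omega+r\delta)$. ∎

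### 3.3 Several Followers

The proof used only a fixed-point description of the feasible set. We take that description as the definition.

**Definition 3.2.** A *$k$-follower system* consists of a nonempty compact convex set $\mathcal D\subset\mathbb R^s$, with $s$ arbitrary, and continuous maps

$$\Theta:W\times\mathcal D\to\mathcal D,\qquad \pi_1,\dots,\pi_k:W\times\mathcal D\to\mathcal C.$$

A pair $(\omega,z)$ is *feasible* if $\Theta(\omega,z)=z$. Its *objective* is $\max_jL(\omega,\pi_j(\omega,z))$. The *value* of the system is the infimum of the objective over feasible pairs, and $V_k$ is the supremum of these values over all systems.

With $\mathcal D=\mathcal C^k$ and $\Theta=\theta^*_\gamma$, this covers every admissible lower level, including those that couple the followers. It also covers *explicit followers* $\pi_j=\sigma_j(\omega)$, such as unrolled projected gradient ascent from fixed starts. Explicit followers solve the strongly convex lower level $\frac12\sum_j\|\delta_j-\sigma_j(\omega)\|^2$.

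Every $\omega$ has a feasible $z$ by Brouwer's theorem, and constant followers are allowed. Hence

$$\sup_\delta\inf_\omega L\le V_1\le V_2\le\dots\le V .$$

Upper bounds on $V_k$ persist if the constraint is penalized or the followers' losses are averaged, since neither change increases the value.

## 4 Theoretical Investigation

Proofs are in Appendix A. We write $N_W$ and $N_{\mathcal C}$ for normal cones, $P_F$ for orthogonal projection onto $F$, and $\lambda_1$ for the largest eigenvalue. Matrix norms are operator norms unless marked otherwise.

**General Games.** Our first result needs no concavity of the payoff.

**Theorem 4.1.** *Let $W\subset\mathbb R^n$ be compact and convex.*

*(a) For every $\varepsilon>0$ there are $n+1$ smooth explicit followers with $\max_jL(\omega,\sigma_j(\omega))\ge L_{\max}(\omega)-\varepsilon$ on $W$. Thus $V_{n+1}=V$. For every $n$ there is a SAM problem with $V_n=0<V$.*

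*(b) Suppose $L$ has a Lipschitz gradient. For every $k$ there are $\omega\in W$, attacks $\delta_1,\dots,\delta_k\in\mathcal C$ and a probability vector $\alpha$ such that*

$$-\sum_j\alpha_j\nabla_\omega L(\omega,\delta_j)\in N_W(\omega),\qquad \nabla_\delta L(\omega,\delta_j)\in N_{\mathcal C}(\delta_j)\ \text{ for all }j,$$

*and $L(\omega,\delta_j)=V_k$ whenever $\alpha_j>0$.*

*(c) If $L$ is convex in $\omega$, then $V_k=\max_{\delta_1,\dots,\delta_k}\min_\omega\max_jL(\omega,\delta_j)$.*

By (b), $V_1$ is the payoff at a fixed point of projected gradient descent-ascent. If no such point has payoff $V$, then all reformulations (1) miss $V$ by a common positive margin. Part (a) is an existence result, since its construction uses exact inner maximizers.

**Special Case: Quadratic SAM.** A design rule should work for a loss in any orientation. Fix $\lambda_1\ge\dots\ge\lambda_n\ge\lambda_{n+1}:=0$, and let $\mathcal O$ be the set of symmetric matrices with eigenvalues $\lambda_1,\dots,\lambda_n$. Consider

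$$L\big((H,\omega),\delta\big)=\tfrac12(\omega+r\delta)^\top H(\omega+r\delta),\qquad W=\mathcal O\times\mathbb R^n,\quad\|\delta\|\le1 .$$

The followers see the entire Hessian, and a system is judged on its worst orientation.

**Theorem 4.2.** *For this problem, $V_k=\frac{r^2}{2}\lambda_{n+2-k}$ for all $1\le k\le n+1$ and all $r>0$.*

Table 1 places two of the biases found in [17] within this hierarchy.

Table 1: The curvature that $k$ followers can guarantee.

| Followers | $2V_k/r^2$ | Loss with the same bias |
|---|---|---|
| $1$ | $0$ | Unperturbed loss |
| $2$ | $\lambda_n$ | Ascent direction (when $\lambda_n>0$) |
| $k$ | $\lambda_{n+2-k}$ | |
| $n+1$ | $\lambda_1$ | Worst direction |

**Special Case: SAM for Least Squares.** We now fix a single loss and let the followers be tailored to it. Let $\mathcal L=\frac12\|f-y\|^2$, where $f:\mathbb R^n\to\mathbb R^N$ is $C^2$ and lists the predictions on $N$ samples. Write $J$ for its Jacobian and $K=JJ^\top$. Assume that $\Gamma=\{p\in W:f(p)=y\}$ is nonempty. For compact $W$ and $0\le d\le N$, define

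$$\Lambda_d=\max_{F\subseteq\mathbb R^N,\ \dim F=d}\ \ \min_{p\in\Gamma}\|P_FJ(p)\|^2 .$$

On $\Gamma$ the Hessian is $J^\top J$. Thus $\Lambda_N$ is the top Hessian eigenvalue of a flattest interpolant.

**Theorem 4.3.** *(a) (Every model.) Let $W$ be compact. As $r\to0$, both $2V/r^2$ and $2V_{N+1}/r^2$ tend to $\Lambda_N$. The $N+1$ explicit followers given by (6) with $F=\mathbb R^N$ satisfy*

$$L_{\max}(\omega)\le3\max_jL(\omega,\sigma_j(\omega))+O(r^4)\quad\text{uniformly on }W.$$

*Every cluster point of the solutions of their bilevel problem, as $r\to0$, is a flattest interpolant.*

*(b) (Wide networks.) Let $f=\sum_ia_i\phi(Z(\vartheta)w_i)$. Here $Z(\vartheta)$ is the $C^2$ feature matrix of the earlier layers, with one row per sample, and $\phi$ is a $C^2$ increasing bijection of $\mathbb R$ applied entrywise. Let $p_0$ be an interpolant with $\operatorname{rank}Z=N$ and $a_1=\dots=a_N=0$. For every $T>0$ there is $C$ such that the following holds on every sufficiently large ball $W$, for all $r\le1$. Every system with at most $N$ followers has a feasible pair $(\omega,z)$ with*

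$$\text{objective}\le\frac{r^2}{2}\lambda_1\big(\nabla^2\mathcal L(p_0)\big)+Cr^3,\qquad L_{\max}(\omega)\ge\frac{r^2}{2}T-Cr^3 .$$

*(c) (Matrix sensing.) Let $f_i(U)=\langle A_i,UU^\top\rangle$ with symmetric $A_i$, and let $W=\{U\in\mathbb R^{h\times h}:\|U\|_{\mathrm{Fro}}\le R\}$ contain an interpolant in its interior. Put*

$$\mathcal M=\{M\succeq0:\langle A_i,M\rangle=y_i\ \forall i,\ \operatorname{tr}M\le R^2\},\qquad K(M)_{ij}=4\operatorname{tr}(A_iMA_j).$$

*Then, for $1\le k\le N+1$,*

$$\lim_{r\to0}\frac{2V_k}{r^2}=\Lambda_{k-1}=\max_{\substack{Y\succeq0,\ \operatorname{tr}Y\le1\\ \operatorname{rank}Y\le k-1}}\ \min_{M\in\mathcal M}\langle Y,K(M)\rangle. \tag{2}$$

Without the rank constraint, (2) is the dual of the semidefinite program $\min_{M\in\mathcal M}\lambda_1(K(M))$. So, for each data set, the number of followers needed to recover the limiting SAM value is exactly one plus the least rank of an optimal dual matrix.

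All lower bounds on $V_k$ in this section come from explicit followers. The formulas therefore remain true if only strongly convex lower levels are allowed. Only Theorem 4.1(b) uses the full class of systems.

## 5 Examples

### 5.1 Learning Applications

**Generative Adversarial Learning.** Let the data have second moment $I_m$. Let the generator be a centered Gaussian with covariance $S\succeq0$, where $\operatorname{tr}S\le1$. Let the discriminator be $u\mapsto\langle\delta,u\rangle^2$ with $\|\delta\|\le1$. Then $L(S,\delta)=\delta^\top(I-S)\delta$ and $V=1-1/m$.

Apply Theorem 4.1(c) and the minimax theorem, writing $Y=\sum_j\alpha_j\delta_j\delta_j^\top$. For $k\le m$,

$$V_k=\max\{\operatorname{tr}Y-\lambda_1(Y):Y\succeq0,\ \operatorname{tr}Y\le1,\ \operatorname{rank}Y\le k\}=1-1/k.$$

Thus no one-discriminator reformulation certifies any discrepancy, although for $m\ge2$ every generator is far from the data.

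**Regression with Many Features.** The last follower can account for almost the entire value. Fix $0<\tau\le1/2$ and $\|y\|=1$. Let the columns $x_l$ of $X$ be unit vectors forming a $\tau^2$-net of the sphere in $\mathbb R^N$. Independent uniform columns have this property with probability tending to one as their number grows.

In Theorem 4.3(c), let $A_i$ be the diagonal matrix formed from row $i$ of $X$, and take $R^2=4/\tau$. With $w=\operatorname{diag}(M)\ge0$, we have $f=Xw$ and $K=4\sum_lw_lx_lx_l^\top$. Interpolation forces $\sum_lw_l\ge1$, so $\Lambda_N\ge4/N$.

Now let $F=e^\perp$ with $\|e\|=1$. Write $y=v_++v_-$, where $v_\pm=y/2\pm e/\tau$ have norms in $[\frac3{4\tau},\frac5{4\tau}]$. Put weight $\|v_\pm\|$ on a column $x_\pm$ within $\tau^2$ of $v_\pm/\|v_\pm\|$. Then $\|P_Fx_\pm\|\le7\tau/6$, and the remaining error has norm at most $5\tau/2$.

The convex hull of the columns contains the ball of radius $1/2$, so additional weight at most $5\tau$ removes this error. The total weight is below $R^2$, and

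$$\operatorname{tr}(P_FKP_F)\le4\Big[\frac5{2\tau}\Big(\frac{7\tau}6\Big)^2+5\tau\Big]\le34\tau .$$

Hence $\lim_{r\to0}V_N/V\le 9N\tau$, which can be arbitrarily small, whereas $\lim_{r\to0}V_{N+1}/V=1$.

### 5.2 A Synthetic Extremal Case

Let $\mathcal L(\omega)=(\omega_1\cdots\omega_n)^2$ and $W=[-r,r]^n$. Choosing $\delta_i=\pm n^{-1/2}$ with the sign of $\omega_i$ shows that $V\ge(r^2/n)^n$.

Given any $n$-follower system, apply Brouwer's theorem to

$$(\omega,z)\mapsto\Big(\big(-r[\pi_j(\omega,z)]_j\big)_{j=1}^n,\ \Theta(\omega,z)\Big).$$

At a fixed point, coordinate $j$ of $\omega+r\pi_j$ vanishes for every $j$. All followers report zero loss, so $V_n=0$. This proves the last claim of Theorem 4.1(a).

## 6 Conclusion

A more accurate lower level cannot replace missing followers. For sharpness, the required number is determined by an eigenvalue index, a dual rank, or the sample size.

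These results concern values and global solutions of deterministic reformulations. They do not cover discontinuous selection rules or freshly randomized attacks. Nor do they describe trajectories: an algorithm can acquire a bias by oscillating instead of solving its surrogate, as the SAM iteration does [17].

## A Proofs

### Preliminaries

We use the homotopy invariance of the mod 2 intersection number [9, Chapter 5] in the following form. Let $S_t$, $0\le t\le1$, be a continuous homotopy of sections of a smooth vector bundle whose rank equals the dimension of its base, a manifold without boundary. Suppose all zeros lie in one compact set. If $S_0$ is smooth and has exactly one zero, which is nondegenerate, then $S_1$ has a zero.

Let $\mathcal F$ be the compact manifold of ordered tuples $\xi=(\xi_1,\dots,\xi_N)$ of mutually orthogonal lines in $\mathbb R^N$. Its dimension is $N(N-1)/2$. For $1\le k\le N$, put

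$$q=N+1-k,\qquad E(\xi)=\xi_1\oplus\dots\oplus\xi_q,\qquad\mathcal E=\{(\xi,x):x\in E(\xi)\}.$$

The first lemma says that a single translation can cancel all $k$ attacks on some $q$-dimensional subspace.

**Lemma A.1.** *Let $\mathcal D\subset\mathbb R^s$ be nonempty, compact and convex. Let $\Theta:\mathcal E\times\mathcal D\to\mathcal D$ and $g_1,\dots,g_k:\mathcal E\times\mathcal D\to\mathbb R^N$ be continuous and bounded. Then some $(\xi,x,z)$ satisfies $\Theta=z$ and $x+P_{E(\xi)}g_j=0$ for every $j$.*

*Proof.* Extend the maps to $z\in\mathbb R^s$ by first projecting $z$ onto $\mathcal D$. Let $e_1,\dots,e_N$ be the standard basis, and set

$$\mathcal I=\{(i,l):i,l\ge1,\ i+l\le N\}\setminus\{(i,l):i\le q,\ l\le k-1\}.$$

Since $q+k-1=N$, we have $|\mathcal I|=N(N-1)/2-q(k-1)$. On $\mathcal E\times\mathbb R^s$, consider

$$S_1=\Big((x+P_Eg_j)_{j\le k},\ (P_{\xi_i}e_l)_{(i,l)\in\mathcal I},\ z-\Theta\Big).$$

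This is a section of $E^{\oplus k}\oplus\bigoplus_{(i,l)\in\mathcal I}\xi_i\oplus\mathbb R^s$. The rank of this bundle is $N(N-1)/2+q+s$, which is the dimension of the base.

Define $S_0$ by replacing $(g_1,\dots,g_k,\Theta)$ with $(e_1,\dots,e_{k-1},0,0)$. A zero of $(1-t)S_0+tS_1$ has $x=-tP_Eg_k$ and $z=t\Theta$. Hence all zeros lie in one compact set.

Subtract the $k$-th block of $S_0$ from the first $k-1$ blocks, which is an invertible bundle map. The components become $x$, $z$, and $P_{\xi_i}e_l$ for all $i+l\le N$. By induction on $i$, the only zero has $x=0$, $z=0$ and $\xi_i=\mathbb Re_{N+1-i}$.

Near this zero, write $\xi_i=\mathbb R\exp(\Omega)e_{N+1-i}$ with $\Omega$ skew-symmetric. The coordinate of $P_{\xi_i}e_l$ is $\Omega_{l,N+1-i}+O(\|\Omega\|^2)$. These leading terms are exactly the entries of $\Omega$ above the diagonal, so the zero is nondegenerate. Therefore $S_1$ has a zero, and there $z=\Theta\in\mathcal D$. ∎

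The second lemma constructs attacks that no translation can cancel. Let $v_0,\dots,v_d$ be the unit vertices of a regular simplex in $\mathbb R^d$, so that $\sum_jv_j=0$ and $\sum_jv_jv_j^\top=\frac{d+1}dI$.

**Lemma A.2.** *For symmetric $A\in\mathbb R^{d\times d}$ and $t>0$, put $s_j(A)=\exp(tA)v_j/\|\exp(tA)v_j\|$. There is a probability vector $\alpha$ with*

$$\sum_j\alpha_js_j=0,\qquad\sum_j\alpha_js_j^\top As_j\ge\lambda_1(A)-d/t .$$

*Proof.* Let $D=\lambda_1(A)I-A\succeq0$, $b_j=\exp(-tD)v_j$, and $\alpha_j=\|b_j\|/\sum_i\|b_i\|$. Then $s_j=b_j/\|b_j\|$ and $\sum_jb_j=0$, which gives the first claim.

For a unit vector $u\in\ker D$,

$$\sum_j\|b_j\|\ge\sum_j|\langle u,v_j\rangle|\ge\sum_j\langle u,v_j\rangle^2=\frac{d+1}d .$$

Since $\|D\exp(-tD)\|\le1/t$, we obtain $\sum_j\alpha_js_j^\top Ds_j\le\sum_j\|Db_j\|/\sum_j\|b_j\|\le d/t$. ∎

### Proof of Theorem 4.1

**(a)** Choose $a>0$ such that $|L(\omega,\delta)-L(\omega',\delta)|\le\varepsilon/2$ whenever $\|\omega-\omega'\|_\infty\le a$. Put $\eta=a/(2n+2)$. For $j=0,\dots,n$, consider the points all of whose coordinates are at distance at least $\eta$ from $a\mathbb Z+2j\eta$. They form a family $\mathcal Q_j$ of closed cubes of side less than $a$, at mutual distance at least $2\eta$.

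Each coordinate of a point rules out at most one $j$. There are $n$ coordinates and $n+1$ families, so the families together cover $\mathbb R^n$.

For each cube $Q$ meeting $W$, choose $\omega_Q\in Q\cap W$ and a maximizer $\delta_Q$ of $L(\omega_Q,\cdot)$. Choose smooth cutoffs $\chi_Q$ with values in $[0,1]$, equal to one on $Q$, and with disjoint supports within each family. Fix $\bar\delta\in\mathcal C$ and define

$$\sigma_j=\bar\delta+\sum_{Q\in\mathcal Q_j,\ Q\cap W\ne\emptyset}\chi_Q\,(\delta_Q-\bar\delta).$$

This map takes values in $\mathcal C$. For $\omega\in Q\cap W$ with $Q\in\mathcal Q_j$,

$$L(\omega,\sigma_j(\omega))\ge L_{\max}(\omega_Q)-\varepsilon/2\ge L_{\max}(\omega)-\varepsilon .$$

Tightness was proved in Section 5.2.

**(b)** Fix $t>0$. For $\boldsymbol\delta\in\mathcal C^k$, let

$$G(\omega,\boldsymbol\delta)=t\log\sum_j\exp\big(L(\omega,\delta_j)/t\big).$$

Its gradient is $\beta$-Lipschitz on $W\times\mathcal C^k$ for some $\beta>0$. Define $G^*$ as we defined $V_k$, with objective $G$ in place of the maximum. Then $V_k\le G^*\le V_k+t\log k$.

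With both gradients evaluated at $(\omega,\boldsymbol\delta)$, set

$$\omega^+=\operatorname{Proj}_W(\omega-\nabla_\omega G/\beta),\qquad\boldsymbol\delta^+=\operatorname{Proj}_{\mathcal C^k}(\boldsymbol\delta+\nabla_{\boldsymbol\delta}G/\beta).$$

The descent lemma gives

$$G(\omega^+,\boldsymbol\delta)+\tfrac\beta2\|\omega^+-\omega\|^2\le G(\omega,\boldsymbol\delta)\le G(\omega,\boldsymbol\delta^+)-\tfrac\beta2\|\boldsymbol\delta^+-\boldsymbol\delta\|^2. \tag{3}$$

Take a system $(\mathcal D,\Theta,\boldsymbol\pi)$ whose $G$-value is at least $G^*-\varepsilon$. Build a new system with state $(z,\boldsymbol\delta)\in\mathcal D\times\mathcal C^k$, update map $\big(\Theta(\omega^+,z),\boldsymbol\pi(\omega^+,z)\big)$, and output $\boldsymbol\delta^+$.

The $G$-value of the new system is at most $G^*$, and it is attained by compactness. At a minimizing feasible point, $(\omega^+,z)$ is feasible for the old system with output $\boldsymbol\delta$. Therefore

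$$G(\omega^+,\boldsymbol\delta)\ge G^*-\varepsilon,\qquad G(\omega,\boldsymbol\delta^+)\le G^*. \tag{4}$$

By (3) and (4), $G(\omega,\boldsymbol\delta)\in[G^*-\varepsilon,G^*]$ and $\|\omega^+-\omega\|^2+\|\boldsymbol\delta^+-\boldsymbol\delta\|^2\le2\varepsilon/\beta$.

Let $\varepsilon\to0$ along a convergent subsequence. The limit has $\omega^+=\omega$, $\boldsymbol\delta^+=\boldsymbol\delta$ and $G=G^*$. The first two equalities are the stated inclusions, with positive weights $\alpha_j\propto\exp(L(\omega,\delta_j)/t)$.

Finally let $t\to0$ along a subsequence on which $(\omega,\boldsymbol\delta,\alpha)$ converges. Normal cones of closed convex sets have closed graphs, so the inclusions persist. In the limit $\max_jL(\omega,\delta_j)=V_k$, and every index with a smaller payoff has weight zero.

**(c)** Constant followers give the lower bound. For any system, the correspondence

$$(\omega,z)\mapsto\Big(\arg\min_{\omega'\in W}\max_jL\big(\omega',\pi_j(\omega,z)\big)\Big)\times\{\Theta(\omega,z)\}$$

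has a closed graph and nonempty convex values. Kakutani's theorem gives a fixed point. It is feasible, and its objective is $\min_{\omega'}\max_jL(\omega',\delta_j)$ for $\delta_j=\pi_j(\omega,z)$. This proves the upper bound. ∎

### Proof of Theorem 4.2

*Upper bound.* For $k=n+1$, take $\omega=0$. For $k\le n$, put $H(\xi)=\sum_i\lambda_iP_{\xi_i}$. Apply Lemma A.1 with $N=n$, evaluating the system at $(H(\xi),x)$ and taking $g_j=r\pi_j$. We obtain a feasible pair with $x+r\pi_j=rP_{E^\perp}\pi_j$ for all $j$. On $E^\perp$ the eigenvalues of $H(\xi)$ are at most $\lambda_{q+1}=\lambda_{n+2-k}$. So the objective is at most $\frac{r^2}2\lambda_{n+2-k}$.

*Lower bound.* The case $k=1$ follows from $L\ge0$. Otherwise let $d=k-1$, and let $A$ be the leading $d\times d$ block of $H$. Cauchy interlacing gives $\lambda_1(A)\ge\lambda_{n+1-d}$. Use the followers $s_j(A)$, padded with zeros. By Lemma A.2 the cross terms cancel, so

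$$\sum_j\alpha_j(\omega+rs_j)^\top H(\omega+rs_j)\ge\omega^\top H\omega+r^2(\lambda_{n+2-k}-d/t).$$

The maximum over $j$ is at least this average. Let $t\to\infty$. ∎

### Proof of Theorem 4.3

Below, $r\le1$, and $C$ denotes constants independent of $r$ and of the system. For $p$ in a fixed compact set and $\|u\|\le2$, Taylor's theorem gives

$$\|f(p+ru)-f(p)-rJ(p)u\|\le Cr^2. \tag{5}$$

**Lemma A.3.** *Let $1\le k\le N$. Let $F\mapsto p(F)\in\Gamma$ be continuous on the $(k-1)$-dimensional subspaces of $\mathbb R^N$, and suppose $W$ contains the closed ball of radius $r$ about each $p(F)$. For every $k$-follower system there are a subspace $F$ and a feasible pair $(\omega,z)$ with $\|\omega-p(F)\|\le r$ and*

$$\max_j\|f(\omega+r\pi_j)-y\|\le r\|P_FJ(p(F))\|+Cr^2 .$$

*Proof.* Fix $\varepsilon>0$. For $(\xi,x)\in\mathcal E$, put $F=E(\xi)^\perp$ and

$$B=P_EJ(p(F)),\qquad S=(BB^\top+\varepsilon I)^{-1},\qquad\omega=p(F)+r\operatorname{Proj}_{\mathcal C}(B^\top x).$$

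The maps $g_j=SB\pi_j(\omega,z)$ are continuous, bounded and $E$-valued. Lemma A.1 gives a feasible pair with $x=-SB\pi_j$ for every $j$.

Since $0\preceq B^\top SB\preceq I$, we have $\|B^\top x\|\le1$, so the projection is inactive. Thus $\omega+r\pi_j=p(F)+ru_j$, where

$$u_j=(I-B^\top SB)\pi_j,\qquad\|u_j\|\le1,\qquad\|Bu_j\|=\varepsilon\|SB\pi_j\|\le\sqrt\varepsilon .$$

Let $\varepsilon\to0$ along a subsequence on which $(F,\omega,z)$ converges. In the limit, $J(p(F))u_j\in F$ for every $j$. Now apply (5). ∎

For the opposite bound, let $F$ have dimension $d\ge1$, and let $Q\in\mathbb R^{N\times d}$ have orthonormal columns spanning $F$. With $B=Q^\top J(\omega)$, $A=BB^\top$ and $t=d/r^2$, define

$$\sigma_j(\omega)=B^\top(A+r^2I)^{-1/2}s_j(A),\qquad j=0,\dots,d. \tag{6}$$

These maps are continuous and have norm at most one.

**Lemma A.4.** *Let $W$ be compact and write $\rho=f(\omega)-y$. For all $\omega\in W$,*

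$$\max_j\|f(\omega+r\sigma_j)-y\|\ge\big(\|\rho\|^2+r^2\|P_FJ(\omega)\|^2\big)^{1/2}-Cr^2. \tag{7}$$

*Consequently, $\liminf_{r\to0}2V_{d+1}/r^2\ge\Lambda_d$.*

*Proof.* The weights of Lemma A.2 satisfy $\sum_j\alpha_j\sigma_j=0$. Moreover,

$$\|J\sigma_j\|^2\ge\|B\sigma_j\|^2=s_j^\top A^2(A+r^2I)^{-1}s_j\ge s_j^\top As_j-r^2 .$$

Since $\lambda_1(A)=\|P_FJ\|^2$, it follows that

$$\sum_j\alpha_j\|\rho+rJ\sigma_j\|^2\ge\|\rho\|^2+r^2\|P_FJ\|^2-2r^4 .$$

Together with (5), this gives (7).

Minimizers over $W$ of $\|\rho\|^2/r^2+\|P_FJ\|^2$ have $\|\rho\|=O(r)$, so they cluster in $\Gamma$. The minimum therefore tends to $\min_\Gamma\|P_FJ\|^2$. Choose $F$ attaining $\Lambda_d$. ∎

**(a)** By (5),

$$\sqrt{2L_{\max}(\omega)}\le\|\rho\|+r\|J(\omega)\|+Cr^2. \tag{8}$$

At a flattest interpolant, this gives $\sqrt{2V}\le r\sqrt{\Lambda_N}+Cr^2$. Both limits now follow from $V_{N+1}\le V$ and Lemma A.4.

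Take $F=\mathbb R^N$. Combining (7) and (8) gives $\sqrt{L_{\max}}\le\sqrt{2\max_jL(\omega,\sigma_j)}+Cr^2$, and squaring gives the uniform bound.

A solution $\omega_r$ has objective at most $V$. By (7),

$$\|f(\omega_r)-y\|^2/r^2+\|J(\omega_r)\|^2\le(\sqrt{\Lambda_N}+Cr)^2 .$$

Hence every cluster point lies in $\Gamma$ and has $\|J\|^2=\Lambda_N$.

**(b)** By repeating followers, assume $k=N$. For a hyperplane $F$, put $E=F^\perp$. Obtain $p(F)$ from $p_0$ by replacing the incoming weights of the first $N$ units with

$$w_i=Z^\top(ZZ^\top)^{-1}\phi^{-1}\big(\sqrt T\,P_Ee_i\big),\qquad i=1,\dots,N.$$

This depends continuously on $F$. Because $a_i=0$, the predictions are unchanged. The only Jacobian columns that change are $\partial f/\partial a_i$ for $i\le N$, which become $\sqrt T\,P_Ee_i$.

Thus $K(p(F))=K_0+TP_E$, where $0\preceq K_0\preceq K(p_0)$ collects the other columns. Consequently,

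$$\|P_FJ(p(F))\|^2\le\lambda_1\big(\nabla^2\mathcal L(p_0)\big),\qquad\|J(p(F))\|^2\ge T .$$

The points $p(F)$ form a compact set, so Lemma A.3 applies on every sufficiently large ball. It gives a feasible pair with the stated objective.

At that pair, (5) gives $f(\omega+r\delta)-f(\omega-r\delta)=2rJ(p(F))\delta+O(r^2)$ for unit $\delta$. Take $\delta$ to be a top right singular vector. One of the two residuals then has norm at least $r\sqrt T-Cr^2$, which proves the bound on $L_{\max}$.

**(c)** Since $\nabla f_i(U)=2A_iU$, the kernel at $U$ is $K(M)$ with $M=UU^\top$. The map $U\mapsto UU^\top$ sends $\Gamma$ onto $\mathcal M$. Therefore

$$\|P_FJ(U)\|^2=c(F,M):=\max\{\langle Y,K(M)\rangle:Y\succeq0,\ \operatorname{tr}Y\le1,\ \operatorname{range}Y\subseteq F\}.$$

The function $c(F,M)=\lambda_1(P_FK(M)P_F)$ is continuous, and it is convex in $M$. Applying the minimax theorem for each fixed $F$ gives the second equality in (2).

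The case $k=N+1$ of the limit is part (a). The lower bound is trivial for $k=1$ and follows from Lemma A.4 otherwise. It remains to prove the upper bound for $k\le N$.

Fix $\varepsilon>0$. By convexity and the interior assumption, matrices of trace less than $R^2$ are dense in $\mathcal M$. So each $F$ of dimension $k-1$ has such a matrix $M_F$ with $c(F,M_F)<\Lambda_{k-1}+\varepsilon$. This inequality persists for subspaces near $F$.

Take a finite subcover of these neighborhoods, and average the corresponding matrices with a subordinate partition of unity. By convexity, we obtain a continuous map $F\mapsto M(F)\in\mathcal M$ and a number $R'<R$ such that

$$c(F,M(F))<\Lambda_{k-1}+\varepsilon,\qquad\operatorname{tr}M(F)\le R'^2 .$$

For $r\le R-R'$, Lemma A.3 applies to $p(F)=M(F)^{1/2}$. It yields $\sqrt{2V_k}\le r\sqrt{\Lambda_{k-1}+\varepsilon}+Cr^2$. Let $r\to0$ and then $\varepsilon\to0$. ∎
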